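# Bilevel optimization with traffic equilibrium constraints: which networks allow large step sizes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for bilevel optimization with traffic equilibrium constraints often smooth the equilibrium by an entropy term of weight $\eta$, and their guarantees deteriorate as $\eta\to0$. For the total travel time objective, we determine on which networks this deterioration is real. For capacity design under the classical logit model, projected gradient descent has rate $\mathcal O(\ln(1/\eta)/K)$ after $K$ iterations on series-parallel games, and rate $\mathcal O(1/K)$ on the nonsmooth problem with $\eta=0$. On every other game, the worst-case rate of the best constant step size is $\Theta(\min\{1,1/(\eta K)\})$. For designs that change free-flow times, the curvature bound behind the fast rate holds exactly on series of linearly independent networks. On the remaining series-parallel networks, the regularization creates an upward curvature of order $1/\eta$ that the unregularized problem does not have.

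## 1. Introduction.

In bilevel optimization with traffic equilibrium constraints (BOTEC), a planner chooses a design $y$, such as road capacities or signal settings, and travelers respond by settling into an equilibrium. The equilibrium minimizes the potential of Beckmann et al. [2]. We study the problem of minimizing total travel time plus a construction cost $G$:

$$\min_{y\in\mathcal C}\ F_\eta(y)=\sum_a x_a\,c_a(x_a,y)+G(y),\qquad x=\Delta^\top h^*(y),\tag{1a}$$

$$h^*(y)\in\arg\min_{h\in\mathcal H}\ \sum_a\int_0^{(\Delta^\top h)_a}c_a(u,y)\,du+\eta\,\psi(h).\tag{1b}$$

Here $h$ is the vector of route flows, $x$ is the vector of link flows, $c_a$ is the latency of link $a$, and $\psi(h)=\sum_P h_P\ln h_P$. The lower level is a Wardrop equilibrium for $\eta=0$ and a logit equilibrium (Fisk [10]) for $\eta>0$.

Goyal and Lamperski [11] prove a rate $\mathcal O(1/K)+\mathcal O(\lambda^D)$ for a double-loop method with constant step sizes, where $K$ and $D$ count upper- and lower-level iterations and $\lambda<1$. Their upper-level step size is exponentially small in $1/\eta$. Hong and Grigas [13] smooth by a logarithmic barrier and obtain a rate for a fixed barrier parameter. For the unsmoothed problem, Kornowski et al. [14] and Masiha et al. [15] use the weaker notion of Goldstein stationarity, with bounds that grow as its radius shrinks. Some such loss may seem unavoidable, because $F_0$ has kinks and so the Lipschitz constant of $\nabla F_\eta$ must diverge.

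However, gradient descent needs only an *upper* bound on the Hessian, and concave kinks do no harm. Chen et al. [7] exploit one-sided bounds of this kind for unconstrained lower levels. We therefore ask for which networks $\nabla^2F_\eta$ stays bounded above as $\eta\to0$.

The closest earlier results concern one population, affine latencies and $\eta=0$. Griesbach et al. [12] show, in a study of signaling, that the equilibrium cost is concave in the free-flow times on series-parallel networks, and that this can fail on other networks. Verbree and Cherukuri [18] show that an upward jump in the slope of the cost, as a function of demand, implies Braess's paradox. The network classes that appear below are known from Braess's paradox (Milchtaich [16], Chen et al. [8]) and its informational version (Acemoglu et al. [1]). These works do not bound the curvature of the regularized problem, and it turns out that regularization does not always preserve an upper bound.

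### 1.1. Our contributions.

1. We derive a second-derivative identity valid for every routing game. It shows that upward curvature beyond $\mathcal O(\ln(1/\eta))$ comes only from routes that exhibit Braess's paradox.

2. We classify games by the worst-case upper curvature of $F_\eta$, allowing nonlinear latencies, arbitrary route sets and several populations. The classes SP (series-parallel) and SLI (series of linearly independent networks) are defined in Section 2.2.

   | Game | $\eta=0$ | $\eta>0$, capacity designs | $\eta>0$, general designs |
   |---|---|---|---|
   | SLI | $\mathcal O(1)$ | $\mathcal O(\ln(1/\eta))$ | $\mathcal O(\ln(1/\eta))$ |
   | SP, not SLI | $\mathcal O(1)$ | $\mathcal O(\ln(1/\eta))$ | $\Theta(1/\eta)$ |
   | not SP | $\infty$ | $\Theta(1/\eta)$ | $\Theta(1/\eta)$ |

   For $\eta>0$, the first two rows assume that populations sharing a link have the same logit dispersion. This always holds in the classical logit model.

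3. We obtain convergence rates from these bounds. On SP games, a constant step size reaches approximate Clarke stationarity for the unregularized problem at the deterministic rate $\mathcal O(1/K)$. On every other game we prove a matching lower bound for all constant step sizes.

### 1.2. Outline.

Section 2 gives the model and assumptions. Section 3 states the results, and Section 4 illustrates them. Section 5 states the key lemmas and proves the theorems. The lemmas are proved in the appendices.

## 2. Problem setup.

A *game* has $\mathsf A$ links and $\mathsf N$ populations. Population $i$ has a family $\mathcal P_i$ of routes, a mass $\omega_i\in(0,1]$ and a load factor $\xi_i\in(0,1]$. Its demand is $\omega_i\xi_i$, and the demands sum to one.

Routes are nonempty sets of links. Every link lies on some route, and no route contains another route of the same population. Any selection of simple origin-destination paths is therefore allowed. Routes of different populations are treated as distinct, and there are $\mathsf d_\ell$ routes in total. Define

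$$\mathcal H=\Big\{h\ge0:\ \sum_{P\in\mathcal P_i}h_P=\omega_i\ \ \forall i\Big\},\qquad \Delta_{Pa}=\xi_i\mathbf 1[a\in P]\ \ (P\in\mathcal P_i),\qquad \mathcal X=\Delta^\top\mathcal H .$$

The model of [11] has $\omega_i=1$, and the classical logit model has $\xi_i=1$. A game is *homogeneous* if populations that have a link in common have the same $\xi_i$.

Let $w_a=c_a(x_a,y)$ be the equilibrium link costs and let $T_\eta=x^\top w$, so that $F_\eta=T_\eta+G$. For $\eta>0$, the equilibrium is characterized by

$$h_P\propto\exp(-(\Delta w)_P/\eta)\quad\text{within each population.}\tag{2}$$

For $\eta=0$, all equilibria have the same link costs, so $T_0$ is well defined. Limit points of minimizers of (1b) are minimizers, so $T_\eta\to T_0$ pointwise.

### 2.1. Assumptions.

The set $\mathcal C\subseteq\mathbb R^{\mathsf d_u}$ is closed and convex, and lies in an open convex set $\mathcal U$.

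**Assumption 1.** There are constants $L$ and $\kappa$ such that:

- **(U1)** $G$ is $C^2$ on $\mathcal U$, is bounded below on $\mathcal C$, and satisfies $\|\nabla^2G\|\le L$.
- **(L1)** Each $c_a$ is nonnegative and $C^2$ on $[0,1]\times\mathcal U$, with $0\le\partial_xc_a\le L$ and $\|\nabla^2c_a\|\le L$.
- **(L2)** $\|\nabla_yc_a\|\le\kappa\,\partial_xc_a$.

We speak of a *capacity design* if the stronger inequality $\|\nabla_yc_a\|\le\kappa\,x\,\partial_xc_a$ holds. No positive lower bound on the slopes is required.

### 2.2. Network classes.

A single link is a *series-parallel network* with one route. Two link-disjoint series-parallel networks can be composed in parallel, where a route is a route of either one. They can also be composed in series, where a route is the union of one route of each. A network is *linearly independent* if it can be built so that every series composition has a factor with a single route.

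A game is **SP** if its links can be partitioned into series-parallel networks, called *blocks*, such that each $\mathcal P_i$ is the route set of the series composition of some of the blocks. It is **SLI** if the blocks can be chosen linearly independent. An *elementary game* has one population with $\omega=\xi=1$ on a series-parallel network.

### 2.3. Notation.

The norm $\|\cdot\|$ is Euclidean or spectral. Products $\circ$, quotients, squares and logarithms of vectors are entrywise. Positive constants $\mathsf C$ and $\mathsf c$ never depend on $\eta$ or $y$.

The operator $\Pi$ subtracts from a route vector its $h$-weighted mean within each population. At an equilibrium with $\eta>0$, put

$$\mathbf B=\operatorname{diag}(h)\Pi,\qquad \Lambda=\operatorname{diag}(\partial_xc_a),\qquad H=\Delta\Lambda\Delta^\top,$$

$$J=(I+\mathbf BH/\eta)^{-1},\qquad \mathsf R=-J\mathbf B\Delta\Lambda/\eta,\qquad \phi=Jh,\qquad z=\Delta^\top\phi .$$

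The matrices $\mathbf B$ and $H$ are positive semidefinite. Hence $J$ exists and $J\mathbf B$ is symmetric. Also $\mathsf R\Delta^\top=J-I$. Finally, $W_\eta=T_\eta+\eta\psi(h)$ is the *perceived cost*.

## 3. Main results.

### 3.1. Upper curvature.

Let $L^+(\eta)$ be the least $M\in[0,\infty]$ such that $F_\eta-\frac M2\|\cdot\|^2$ is concave on $\mathcal U$.

The number $\phi_P$ is the derivative of $W_\eta$ with respect to an extra cost on route $P$ (Appendix B). So $\phi_P<0$ means that making $P$ worse lowers the perceived cost, which is Braess's paradox. Define $\mathsf b(y)=\sum_P\max\{-\phi_P,0\}$.

**Theorem 1.** For every game and $0<\eta\le1$,

$$\nabla^2F_\eta(y)\preceq\mathsf C\big(\ln(e/\eta)+\mathsf b(y)/\eta\big)I,\qquad \mathsf b(y)\le\mathsf C,$$

where $\mathsf C$ depends only on the game, $L$ and $\kappa$. In particular, $L^+(\eta)=\mathcal O(1/\eta)$.

**Theorem 2.** Let the game be SP.

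(a) $L^+(0)\le\mathsf C$.

(b) Suppose the game is homogeneous, and that either it is SLI or the design is a capacity design. Then $L^+(\eta)\le\mathsf C\ln(e/\eta)$ for $0<\eta\le1$.

Here $\mathsf C$ is polynomial in $\mathsf A$, $\mathsf N$, $L$, $\kappa$ and the reciprocal of the smallest demand. It does not depend on $\mathsf d_u$ or on the number of routes.

**Theorem 3.** (a) Suppose the game is not SP, and let $p\ge1$ be an integer. There is a capacity design with scalar $y$, linear $G$ and latencies

$$c_a(x,y)=A_a+B_a\Big(\frac{x}{1+y}\Big)^p,\qquad A_a,B_a>0,\tag{3}$$

such that $L^+(0)=\infty$ and $L^+(\eta)\ge\mathsf c/\eta$ for all small $\eta>0$.

(b) Suppose the game is homogeneous and SP, but not SLI. There are latencies, affine in $(x,y)$ and satisfying Assumption 1, such that $L^+(\eta)\ge\mathsf c/\eta$ for all small $\eta>0$, although $L^+(0)<\infty$.

### 3.2. Algorithm.

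We consider the upper-level iteration of [11, Algorithm 1] with a constant step size:

$$y^{k+1}=\operatorname{Proj}_{\mathcal C}(y^k-\beta\widehat g^k),\qquad\|\widehat g^k-g^k\|\le\delta .\tag{4}$$

Here $g^k=\nabla F_\eta(y^k)$ if $\eta>0$, and $g^k$ is any Clarke subgradient of $F_0$ at $y^k$ if $\eta=0$. Stationarity is measured by

$$\mathrm{res}_k=\|y^k-\operatorname{Proj}_{\mathcal C}(y^k-g^k)\|,$$

which equals $\|g^k\|$ in the unconstrained case.

In [11], $\widehat g^k$ is obtained by differentiating $D$ mirror descent steps. Under the assumptions and the lower-level step size of that paper, its Lemmas 1 and 8 give $\delta^2=\mathcal O(\lambda^D)$ for large $D$, with no condition on $\beta$.

### 3.3. Convergence rates.

**Theorem 4.** Let $\eta\in[0,1]$ and $0<\beta\le\min\{1,1/L^+(\eta)\}$. Then

$$\frac1K\sum_{k=0}^{K-1}\mathrm{res}_k^2\le\frac{8\big(F_\eta(y^0)-\inf_{\mathcal C}F_\eta\big)}{\beta K}+10\delta^2 .$$

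With the largest such $\beta$, the first term is $\mathcal O(1/K)$ in the setting of Theorem 2(a) and $\mathcal O(\ln(e/\eta)/K)$ in that of Theorem 2(b). It is $\mathcal O(1/(\eta K))$ for every game.

**Theorem 5.** Suppose the game is not SP. For the instance of Theorem 3(a), there are a compact interval $\mathcal C$ and $\mathsf c,\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$ and every $\beta>0$, there is $y^0\in\mathcal C$ such that iteration (4) with exact gradients satisfies

$$\frac1K\sum_{k=0}^{K-1}\mathrm{res}_k^2\ge\mathsf c\min\Big\{1,\frac1{\eta K}\Big\}\qquad\text{for all }K\ge1 .$$

**Remark 1.** These results concern the upper level, and the number $D$ of lower-level iterations still depends on $\eta$. Theorem 5 is about constant step sizes, and Theorem 3(b) is about curvature only. We do not know whether Theorem 2(b) holds without homogeneity. In the model of [11], homogeneity means that populations sharing a link have equal demands.

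## 4. Example applications.

### 4.1. Application 1: Capacity expansion.

The Bureau of Public Roads latency $A_a+B_a(x/(K_a+y_a))^4$ satisfies $\partial_{y_a}c_a=-x\,\partial_xc_a/(K_a+y_a)$. It defines a capacity design when capacities are bounded away from zero.

The simplest obstruction is Braess's network. Give the two congestible links latency $2x/(1+y)$, the two other outer links latency $1$, and the bridge latency $0$. For $|y|<1/2$,

$$T_0(y)=\max\{2,\ 1+1/(1+y)\}.$$

There is a convex kink where the bridge is abandoned. With $G(y)=y/2$, the optimal design sits on that kink. Theorem 3(a) produces such a kink in every game that is not SP.

The Sioux Falls game of [11], with five shortest routes per pair, is not SP. In the usual numbering, the pair $(1,2)$ has the one-link route $1\to2$, so its routes would form a single block. That block contains the link $6\to2$. The pair $(1,6)$ uses $1\to2$ but cannot use $6\to2$.

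### 4.2. Application 2: Control of fixed delays.

Speed limits and flow-independent signal delays lead to latencies $A_a+B_ax+y_a$ with $B_a>0$. They satisfy (L2) but are not capacity designs. The smallest network in Theorem 3(b) has five links:

$$a_0\ \parallel\ \big((a_1\parallel a_2)\text{ in series with }(a_3\parallel a_4)\big).\tag{5}$$

The logarithm in Theorem 2(b) cannot be removed in general. Take two parallel links with latencies $1$ and $x+y$. In terms of the flow $x$ on the second link,

$$y=1-x-\eta\ln\frac{x}{1-x},\qquad T_\eta=1+\eta x\ln\frac{1-x}{x}.$$

At $x=\eta$ we have $dx/dy\to-1/2$ and $d^2x/dy^2\sim1/(8\eta)$. Hence $T_\eta''\sim\frac18\ln(1/\eta)$.

## 5. Proofs.

Section 5.1 gives the sensitivity formulas for the lower level. Sections 5.2 and 5.3 state the lemmas for SP games and for other games. Section 5.4 proves the theorems.

### 5.1. Lower-level problem.

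For $\eta>0$, the equilibrium is $C^2$ in $y$ by the implicit function theorem. Primes denote derivatives along a line $y+sd$, with $\|d\|=1$ unless stated otherwise. By (L2), we can write $\nabla_yc_a^\top d=\Lambda_{aa}\sigma_a$ with $|\sigma_a|\le\kappa$. Put

$$v=h'/h,\qquad q_a=(x_a',d)^\top\nabla^2c_a\,(x_a',d).$$

**Lemma 1.** (a) There is a constant $\mathsf M$, depending only on the game, such that

$$\|\mathsf R\sigma\|_1\le\mathsf M\|\sigma\|_\infty,\qquad\|Jr\|_1\le(1+\mathsf M)\|r\|_1$$

for all vectors $\sigma$ and $r$. This holds for every $\eta>0$, every positive $h\in\mathcal H$ and every diagonal $\Lambda\succeq0$.

(b) At the equilibria of an elementary game, one may take $\mathsf M=3\mathsf A^2$.

**Lemma 2.** Let $0<\eta\le1$.

(a) We have $h'=\mathsf R\sigma$, $\ \eta v=-\Pi\Delta w'$, $\ W_\eta'=x^\top w'$, and

$$W_\eta''=z^\top q-\eta\sum_P\phi_Pv_P^2 .\tag{6}$$

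(b) The quantities $\|\phi\|_1$, $\|w'\|_1$, $\eta\|v\|_\infty$ and $|z^\top q|$ are at most $\mathsf C$, and

$$|T_\eta'-W_\eta'|\le\mathsf C\sqrt\eta,\qquad|T_\eta''-W_\eta''|\le\mathsf C\ln(e/\eta).$$

Here $\mathsf C$ is polynomial in $\mathsf A,\mathsf N,\mathsf M,L,\kappa$.

Lemmas 1(a) and 2 are proved in Appendix B, and Lemma 1(b) in Appendix C.

### 5.2. Series-parallel games.

**Lemma 3.** Consider an elementary game, and let $\mathsf C_0=\mathsf AL(1+3\kappa^2\mathsf A^2)$.

(a) $T_0-\frac{\mathsf C_0}2\|\cdot\|^2$ is concave.

(b) If the network is linearly independent or the design is a capacity design, then $\nabla^2W_\eta\preceq\mathsf C_0I$ for all $\eta>0$.

**Lemma 4.** Suppose the network of an elementary game is a parallel composition and is not linearly independent. Then there are affine latencies satisfying Assumption 1 such that, for all small $\eta$, $\nabla^2W_\eta$ has an eigenvalue at least $\mathsf c/\eta$ at some design.

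Both lemmas are proved in Appendix C.

### 5.3. Games that are not series-parallel.

Call a face of $\mathcal X$ *efficient* if it is the set of minimizers of $\bar w^\top x$ over $\mathcal X$ for some positive vector $\bar w$. The next lemma is an analogue, for arbitrary route sets, of Duffin's theorem [9] that current directions are independent of the resistances exactly in series-parallel networks.

**Lemma 5.** If the game is not SP, there are an efficient face $\mathcal F$ and a positive diagonal matrix $\Omega$ such that the minimizer of $u^\top\Omega u$ over $\operatorname{aff}\mathcal F$ lies outside $\mathcal F$.

**Lemma 6.** Suppose the game is not SP, and let $p\ge1$ be an integer. There are latencies (3) on $\mathcal U=(-\frac12,\frac12)$, a linear $G$, and constants $\gamma,\mathsf c_1>0$ and $\bar y\in(0,\frac12)$ such that:

(a) the left and right derivatives of $F_0$ at $0$ are $-2\gamma$ and $2\gamma$;

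(b) for all small $\eta>0$ and all $|y|\le\bar y$, if $|F_\eta'(y)|\le\gamma$ then $F_\eta''(y)\ge\mathsf c_1/\eta$.

These lemmas are proved in Appendices D and E.

### 5.4. Proof of Theorems 1–5.

*Proof of Theorem 1.* By (6), $W_\eta''\le|z^\top q|+\mathsf b(y)\|\eta v\|_\infty^2/\eta$. Also $\mathsf b(y)\le\|\phi\|_1$. Apply Lemma 2(b) and (U1). ∎

*Proof of Theorem 2.* The equilibrium conditions decouple over the blocks. Indeed, a route is shortest exactly when it is shortest in each of its blocks, and the distribution (2) is a product over blocks.

Consider a block with total demand $\mu$. In case (b), let $\xi$ be the common load factor of its populations. In case (a), let $\xi=1$. Then $x/\mu$ is the equilibrium of the elementary game on this block with latencies $\xi c_a(\mu\,\cdot,y)$ and the same $\eta$. These latencies satisfy Assumption 1 with constants $L$ and $\kappa/\mu$, and capacity designs remain capacity designs. The block contributes $\mu/\xi\le\mathsf N$ times the travel time of this elementary game.

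Part (a) now follows from Lemma 3(a). Part (b) follows from Lemmas 3(b), 2(b) and 1(b). ∎

*Proof of Theorem 3.* (a) Lemma 6(a) gives $L^+(0)=\infty$ and shows that $0$ is a strict local minimizer of $F_0$. Since $F_\eta\to F_0$ pointwise, $F_\eta$ has a critical point $y_\eta^*$ with $y_\eta^*\to0$. Lemma 6(b) gives $F_\eta''(y_\eta^*)\ge\mathsf c_1/\eta$.

(b) Split the blocks until each is a link or a parallel composition. One of them is not linearly independent. Give it the latencies of Lemma 4, undoing the rescaling in the proof of Theorem 2. Set all other latencies and $G$ to zero. Lemma 2(b) transfers the lower bound from $W_\eta$ to $T_\eta$, and Theorem 2(a) gives $L^+(0)<\infty$. ∎

*Proof of Theorem 4.* Let $s^k=y^{k+1}-y^k$. Clarke subgradients of a concave function are supergradients, so also for $\eta=0$,

$$F_\eta(y^{k+1})\le F_\eta(y^k)+\langle g^k,s^k\rangle+\tfrac12L^+(\eta)\|s^k\|^2 .$$

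The projection gives $\langle\widehat g^k,s^k\rangle\le-\|s^k\|^2/\beta$. Therefore

$$F_\eta(y^{k+1})-F_\eta(y^k)\le-\frac{\|s^k\|^2}{2\beta}+\delta\|s^k\|\le-\frac{\|s^k\|^2}{4\beta}+\beta\delta^2 .$$

The function $\beta\mapsto\|y-\operatorname{Proj}_{\mathcal C}(y-\beta g)\|/\beta$ is nonincreasing (Calamai and Moré [6]). Hence $\mathrm{res}_k\le\|s^k\|/\beta+\delta$. Squaring and summing gives the inequality.

The initial gap is bounded uniformly in $\eta$, because $0\le T_\eta(y)\le\sum_ac_a(1,y)$. The three rates then follow from Theorems 1 and 2. ∎

*Proof of Theorem 5.* Let $\mathcal C=[-\bar y,\bar y]$ and $\mathcal I=\{y\in\mathcal C:|F_\eta'(y)|\le\gamma\}$. By Lemma 6(b), $F_\eta'$ crosses each level in $[-\gamma,\gamma]$ only upward. So $\mathcal I$ is an interval of length at most $2\gamma\eta/\mathsf c_1$ containing $y_\eta^*$. Moreover, $F_\eta'<-\gamma$ to its left and $F_\eta'>\gamma$ to its right.

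For small $\eta$ we have $\mathcal I\subset[-\bar y/2,\bar y/2]$. Every iterate outside $\mathcal I$ then has $\mathrm{res}_k\ge\min\{\gamma,\bar y/2\}$.

*Case 1: $\beta\le2\eta/\mathsf c_1$.* Take $y^0=-\bar y$. By Lemma 2, $|F_\eta'|\le\mathsf C$, so each step has length $\mathcal O(\eta)$. Thus $y^k\notin\mathcal I$ for all $k<\mathsf c/\eta$, which gives the bound.

*Case 2: $\beta>2\eta/\mathsf c_1$.* Let $\Phi(y)=\operatorname{Proj}_{\mathcal C}(y-\beta F_\eta'(y))$. On $\mathcal I$ we have $1-\beta F_\eta''<-1$. Hence $\Phi(\Phi(y))<y$ just to the left of $y_\eta^*$, while $\Phi(\Phi(-\bar y))\ge-\bar y$. By continuity, some $u<y_\eta^*$ satisfies $\Phi(\Phi(u))=u$. Since $F_\eta'(u)<0$, we have $\Phi(u)>u$.

If both $u$ and $\Phi(u)$ were in $\mathcal I$, the projection would be inactive at both. Then $\Phi$ would strictly increase their distance, which is impossible because it exchanges them. Start at a point of this cycle outside $\mathcal I$. At least half of the first $K$ iterates lie outside $\mathcal I$, which gives the bound. ∎

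## References

[1] Acemoglu D, Makhdoumi A, Malekian A, Ozdaglar A (2018) Informational Braess' paradox: The effect of information on traffic congestion. *Oper. Res.* 66.

[2] Beckmann M, McGuire CB, Winsten CB (1956) *Studies in the Economics of Transportation* (Yale University Press).

[3] Ben-Tal A, Teboulle M (1990) A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.

[4] Brylawski T (1971) A combinatorial model for series-parallel networks. *Trans. Amer. Math. Soc.* 154.

[5] Brylawski T, Lucas D (1976) Uniquely representable combinatorial geometries. *Teorie Combinatorie*, vol. I (Accademia Nazionale dei Lincei).

[6] Calamai PH, Moré JJ (1987) Projected gradient methods for linearly constrained problems. *Math. Programming* 39.

[7] Chen H, Li J, So AMC (2025) Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. Preprint.

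[8] Chen X, Diao Z, Hu X (2016) Network characterizations for excluding Braess's paradox. *Theory Comput. Syst.* 59.

[9] Duffin RJ (1965) Topology of series-parallel networks. *J. Math. Anal. Appl.* 10.

[10] Fisk C (1980) Some developments in equilibrium traffic assignment. *Transportation Res. Part B* 14.

[11] Goyal A, Lamperski A (2023) An algorithm for bilevel optimization with traffic equilibrium constraints: Convergence rate analysis. arXiv:2306.14235.

[12] Griesbach SM, Hoefer M, Klimm M, Koglin T (2022) Public signals in network congestion games. arXiv:2205.09823.

[13] Hong T, Grigas P (2026) A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476.

[14] Kornowski G, Padmanabhan S, Wang K, Zhang Z, Sra S (2024) First-order methods for linearly constrained bilevel optimization. *NeurIPS*.

[15] Masiha S, Elahi S, Kiyavash N, Thiran P (2026) Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277.

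[16] Milchtaich I (2006) Network topology and the efficiency of equilibrium. *Games Econom. Behav.* 57.

[17] Stewart GW (1989) On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.

[18] Verbree J, Cherukuri A (2023) Wardrop equilibrium and Braess's paradox for varying demand. arXiv:2310.04256.

[19] Zaslavsky T (1975) Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* 154.

# Appendices.

## Appendix A. Preliminaries.

Let $\mathcal A=u^0+\operatorname{range}Z$ be an affine subspace, where $Z$ has full column rank. For each index set $I$ such that the row submatrix $Z_I$ is square and invertible, let $u^I=u^0-ZZ_I^{-1}u_I^0$. This is the point of $\mathcal A$ that vanishes on $I$. We call these points *basic*.

**(F1)** (Ben-Tal and Teboulle [3]; see also Stewart [17].) For positive diagonal $\Omega$, the minimizer of $u^\top\Omega u$ over $\mathcal A$ is the average of the $u^I$ with weights proportional to $\det(Z_I)^2\prod_{j\in I}\Omega_{jj}$. In particular, each $u^I$ is a limit of such minimizers, obtained by sending the entries of $\Omega$ in $I$ to infinity.

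We also use three classical results on matroids.

**(F2)** (Zaslavsky [19].) Let $\ell_0,\dots,\ell_m$ be nonzero linear forms spanning the dual of a real vector space. The hyperplanes $\ell_a=0$, $a\ge1$, cut $\{\ell_0=1\}$ into regions. The number of bounded regions is Crapo's beta invariant of the matroid of $\ell_0,\dots,\ell_m$.

**(F3)** (Brylawski [4], Duffin [9].) A matroid with at least two elements has beta invariant one exactly when it is the cycle matroid of a graph obtained from a two-edge cycle by subdividing and doubling edges. This class of matroids is closed under duality. Deleting any edge of such a graph leaves a series-parallel network between the ends of that edge.

**(F4)** (Brylawski and Lucas [5].) Two real representations of a graphic or cographic matroid differ by a linear isomorphism and nonzero rescalings of the individual vectors.

## Appendix B. Sensitivity of the equilibrium.

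*Proof of Lemma 1(a).* By continuity, assume $\Lambda\succ0$. The vector $k=\mathsf R\sigma$ solves $\eta k=-\mathbf B\Delta\Lambda(\Delta^\top k+\sigma)$. This is the optimality condition for minimizing

$$\eta\sum_Pk_P^2/h_P+\sum_a\Lambda_{aa}(\Delta^\top k+\sigma)_a^2$$

over vectors $k$ that sum to zero in each population.

Apply (F1) to the affine space of all such pairs $(k,\Delta^\top k+\sigma)$. Its basic points are the images of $\sigma$ under finitely many linear maps that depend only on the game. This gives $\mathsf M$. The bound on $J$ follows from $J=I+\mathsf R\Delta^\top$ and $\|\Delta^\top r\|_\infty\le\|r\|_1$. ∎

*Proof of Lemma 2.* (a) Differentiating (2) gives

$$\eta v=-\Pi\Delta w',\qquad h''=\mathbf B(v^2-\Delta w''/\eta).$$

Also $w'=\Lambda(\Delta^\top h'+\sigma)$ and $w''=\Lambda\Delta^\top h''+q$. Solving these equations,

$$h'=\mathsf R\sigma,\qquad h''=J\mathbf B(v^2-\Delta q/\eta).\tag{7}$$

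Since $h'$ sums to zero in each population, (2) gives $\eta\psi'=\eta h'^\top\ln h=-x'^\top w$. Hence $W_\eta'=x^\top w'$, and

$$W_\eta''=x'^\top w'+x^\top q+h^\top Hh'' .$$

The first term is $h'^\top\Pi\Delta w'=-\eta h^\top v^2$. Because $J\mathbf B$ is symmetric and $J\mathbf BHh=\eta(h-\phi)$, the last term is $(h-\phi)^\top(\eta v^2-\Delta q)$. Adding the three terms gives (6).

(b) Lemma 1 bounds $h'$ and $\phi$. It therefore bounds $x'$, $w'$, $\eta v$, $q$, $z$ and $\eta h^\top v^2=-x'^\top w'$.

It remains to bound the derivatives of $W_\eta-T_\eta=\eta\psi$. Let $\ell=-\ln h\ge0$. Since $s^je^{-s}\le1$ for $s\ge0$ and $j=1,2$,

$$\sum_Ph_P\max\{\ell_P-t,0\}^j\le\mathsf d_\ell\,e^{-t}\qquad(j=1,2).\tag{8}$$

Taking $t=\ln\mathsf d_\ell\le\mathsf A+\mathsf N$ shows that $h^\top\ell$ and $h^\top\ell^2$ are at most $\mathsf C$. By Cauchy–Schwarz,

$$|\eta\psi'|\le\eta(h^\top\ell^2)^{1/2}(h^\top v^2)^{1/2}\le\mathsf C\sqrt\eta .$$

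By (7),

$$\eta\psi''=\eta h^\top v^2+q^\top\Delta^\top J\mathbf B\ell-\eta\,\ell^\top J\mathbf Bv^2 .$$

Since $\|\mathbf Br\|_1\le2h^\top|r|$, the first two terms are bounded. For the third, let $t=\ln(\mathsf d_\ell/\eta)$ and write $\ell=\ell_1+\ell_2$ with $\ell_1=\min\{\ell,t\}$. Then

$$\eta|\ell_1^\top J\mathbf Bv^2|\le2(1+\mathsf M)\,t\,\eta h^\top v^2\le\mathsf C\ln(e/\eta).$$

By symmetry of $J\mathbf B$ and by (8),

$$\eta|\ell_2^\top J\mathbf Bv^2|\le2(1+\mathsf M)\,\eta\|v\|_\infty^2\,h^\top\ell_2\le2(1+\mathsf M)\|\eta v\|_\infty^2\le\mathsf C.\qquad∎$$

For the interpretation of $\phi$, add $s\,r^\top h$ both to the objective in (1b) and to $T_\eta$. Differentiating at $s=0$ gives $h'=-J\mathbf Br/\eta$ and $W_\eta'=h^\top(Hh'+r)=\phi^\top r$.

## Appendix C. Elementary games.

### C.1. A recursion for the perceived cost.

For each subnetwork $\Gamma$ in the construction of the network, define its perceived cost $W_\Gamma(X,y)$ when it carries flow $X>0$. For a link, $W_\Gamma=c_a$. For a series composition, $W_\Gamma=W_1+W_2$. For a parallel composition, the split $X=X_1+X_2$ and the value $W_\Gamma$ are determined by

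$$W_\Gamma(X,y)+\eta\ln X=W_j(X_j,y)+\eta\ln X_j,\qquad j=1,2.\tag{9}$$

By induction, $W_\Gamma=-\eta\ln\sum_P\exp(-\sum_{a\in P}w_a/\eta)$, where $P$ runs over the routes of $\Gamma$. So the whole network at $X=1$ gives the equilibrium (2) and the value $W_\eta$. The flow $h_P$ is the product of the ratios $X_j/X$ over the parallel compositions that $P$ traverses.

At the equilibrium flow $X=X_\Gamma$, put

$$R_\Gamma=\partial_XW_\Gamma+\eta/X,\qquad \rho_\Gamma=\nabla_yW_\Gamma^\top d,\qquad S_\Gamma=(X',d)^\top\nabla^2W_\Gamma\,(X',d).$$

For a link, $S_a=q_a$. For the whole network, $X'=0$ and $S=W_\eta''$. In a series composition, $\partial_XW$, $\rho$ and $S$ are additive.

In a parallel composition, let $\pi_1=R_2/(R_1+R_2)$ and $\pi_2=1-\pi_1$. Differentiating (9) once gives

$$\frac1{R_\Gamma}=\frac1{R_1}+\frac1{R_2},\qquad\rho_\Gamma=\pi_1\rho_1+\pi_2\rho_2,\tag{10}$$

$$X_1'=\pi_1X'+\tau,\qquad X_2'=\pi_2X'-\tau,\qquad\tau=\frac{\rho_2-\rho_1}{R_1+R_2}.\tag{11}$$

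If $R_j\ge\eta/X_j$ for $j=1,2$, then (10) gives $R_\Gamma\ge\eta/X$. By induction every $W_\Gamma$ is nondecreasing in $X$, and (9) has a unique $C^2$ solution.

Now differentiate (9) twice along $(X+sX',y+sd)$, and average the two equations with weights $\pi_j$. The terms $\pi_jR_jX_j''$ cancel, because $\pi_1R_1=\pi_2R_2$ and $X_1''+X_2''=0$. This leaves

$$S_\Gamma=\pi_1S_1+\pi_2S_2-\eta Q_\Gamma,\qquad Q_\Gamma=\sum_j\pi_j\Big(\frac{X_j'}{X_j}\Big)^2-\Big(\frac{X'}X\Big)^2 .\tag{12}$$

### C.2. Proof of Lemma 1(b).

The vector $\mathsf R\sigma$ is the response $h'$ to a perturbation with $\rho_a=\Lambda_{aa}\sigma_a$. By linearity, take $\sigma_b=-1$ on one link $b$ and $\sigma_a=0$ elsewhere.

Then $-\rho_\Gamma/R_\Gamma\in[0,1]$ for every $\Gamma$ containing $b$. Indeed, this holds for $b$ itself. A series composition can only increase $R$, and a parallel composition preserves the ratio by (10).

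If $b$ lies in the first part of a parallel composition, (11) gives $X_1'=\pi_1X'+\pi_2(-\rho_1/R_1)$. Descending from the whole network, $X_\Gamma'\in[0,1]$ whenever $\Gamma$ contains $b$. Hence $|X_2'|=|X'-X_1'|\le1$. Inside a subnetwork not containing $b$, we have $X_j'=\pi_jX'$. So $|X_\Gamma'|\le1$ everywhere, and for general $\sigma$,

$$|X_\Gamma'|\le\|\sigma\|_1 .\tag{13}$$

The product formula for $h_P$ now gives

$$\|h'\|_1\le\sum_{\Gamma\text{ parallel}}\ \sum_jX_j\Big|\frac{X_j'}{X_j}-\frac{X'}X\Big|\le3\mathsf A\|\sigma\|_1\le3\mathsf A^2\|\sigma\|_\infty.\qquad∎$$

### C.3. Proof of Lemma 3.

By (13), $|X_\Gamma'|\le\kappa\mathsf A$. Hence $|q_a|\le L(1+\kappa^2\mathsf A^2)$.

(b) *Linearly independent networks.* We claim that

$$S_\Gamma\le\sum_{a\in\Gamma}|q_a|+\eta(X'/X)^2 .$$

This holds for a link. Series composition with a single route preserves it, and parallel composition preserves it by (12). For the whole network $X'=0$, so $W_\eta''\le\mathsf C_0$.

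*Capacity designs.* In a parallel composition, let $\vartheta=\pi_1-X_1/X$ and $u_j=X_j'/X_j-X'/X$. By (11), $X_1u_1=-X_2u_2=\vartheta X'+\tau$. Therefore

$$Q_\Gamma=\sum_j\pi_ju_j^2+\frac{2X'}X\,\vartheta\,(\vartheta X'+\tau)\Big(\frac1{X_1}+\frac1{X_2}\Big).$$

Only the term $2X'\vartheta\tau(1/X_1+1/X_2)/X$ can be negative. Since $|\vartheta|\le1$ and $\eta/X_1+\eta/X_2\le R_1+R_2$,

$$-\eta Q_\Gamma\le2|X'|\,|\rho_1-\rho_2|/X .$$

For a capacity design, $|\rho_a|\le\kappa Lx_a\le\kappa LX$ for every $a\in\Gamma$. By (10), $|\rho_1|+|\rho_2|\le\kappa L\mathsf AX$. Thus $-\eta Q_\Gamma\le2\kappa^2L\mathsf A^2$. There are fewer than $\mathsf A$ parallel compositions, so (12) gives $W_\eta''\le\mathsf C_0$.

(a) Replace $c_a$ by $c_a+\epsilon\ln x$ with $\epsilon>0$, and run the recursion with $\eta=0$. Now $R_\Gamma>0$ and $W_\Gamma\to-\infty$ as $X\to0$. So all splits are interior, and (10)–(13) hold as before. For a link,

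$$S_a=q_a-\epsilon(x_a'/x_a)^2\le L(1+\kappa^2\mathsf A^2).$$

By (12), the Hessian of the equilibrium cost $\sum_ax_a(c_a+\epsilon\ln x_a)$ is at most $\mathsf C_0I$. This cost tends to $T_0$ pointwise as $\epsilon\to0$, and concavity passes to the limit. ∎

### C.4. Proof of Lemma 4.

First consider the network (5). Give $a_0,a_1,a_3$ the latencies $x+y_0$, $x+y_1$, $x+y_3$, with $y\in(0,2)^3$. Give $a_2$ and $a_4$ the constant latency $1$.

For small $\eta$, choose the design at which $a_1,\dots,a_4$ each have cost $1$ and flow $14\eta$. At this design $a_0$ has flow $1-28\eta$ and cost $2+\eta\ln(7\eta/(1-28\eta))$.

In each of the two parallel pairs, $R_1=15/14$, $R_2=1/14$ and $\pi_1=1/16$. Their series composition has $R=11/112$, while $R_{a_0}\to1$. So its weight $\pi$ in the outer parallel composition tends to $112/123$.

Take the direction $d_1=d_3=-15/14$ and $d_0=R_{a_0}-1/28$, which has norm at most $2$. By (10) and (11), the flows on $a_0,\dots,a_4$ have derivatives $-1,1,0,1,0$. With $m=1/(28\eta)$, each pair has $Q=\frac1{16}(2m)^2-m^2=-\frac34m^2$. Since $q=0$, (12) gives

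$$W_\eta''=\pi\eta\big(\tfrac32m^2-m^2\big)-\mathcal O(\eta)=\frac{\pi}{1568\,\eta}-\mathcal O(\eta).\tag{14}$$

Now take any network as in the lemma. One side of its outer parallel composition contains a series composition whose two factors each contain a parallel composition. Keep these three parallel compositions. At every other one, delete a side that contains none of them. What remains is (5) with extra links in series. Give the extra links latency $0$ and the deleted links latency $4$.

Prescribe the same costs on $a_0,\dots,a_4$ as above, define $h$ by (2), and set $y_a=w_a-x_a$ on the three designed links. Then $h$ is the equilibrium at $y$. It differs by $\mathcal O(e^{-1/\eta})$ from the five-route flow padded with zeros.

For fixed $\Lambda$ and $\sigma$, the right side of (6) is an explicit function of $h$. Its Lipschitz constant on $\mathcal H$ is polynomial in $1/\eta$, because $J$ is uniformly bounded by Lemma 1(a). At the padded flow its value is (14). So $W_\eta''\ge\mathsf c/\eta$ for small $\eta$. ∎

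## Appendix D. Proof of Lemma 5.

Suppose that the minimizer lies in $\mathcal F$ for every efficient face $\mathcal F$ and every $\Omega$. We show that the game is SP.

*Step 1: the shape of an efficient face.* By (F1), all basic points of $\operatorname{aff}\mathcal F$ lie in $\mathcal F$. The set $\operatorname{aff}\mathcal F\cap\mathbb R_+^{\mathsf A}$ contains $\mathcal F$. It is bounded, because $\bar w^\top x$ is constant on it, and its vertices are basic. So this set equals $\mathcal F$, and $\mathcal F$ is the convex hull of the basic points. By (F1) again, the point $u_{\mathcal F}$ of least Euclidean norm in $\operatorname{aff}\mathcal F$ lies in the relative interior of $\mathcal F$.

*Step 2: $\mathcal X$ itself is efficient.* Let $\mathcal F$ be a maximal efficient face, exposed by $\bar w$. For $t\ge0$, the vector $\bar w+tu_{\mathcal F}$ is positive and defines a linear form that is constant on $\mathcal F$.

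Suppose some vertex $x$ of $\mathcal X$ had $u_{\mathcal F}^\top x<\|u_{\mathcal F}\|^2$. At the first $t$ at which a vertex outside $\mathcal F$ ties with $\mathcal F$, we would obtain a larger efficient face. Hence $u_{\mathcal F}$ is the point of least norm in $\mathcal X$. This point lies in the relative interior of only one face, so $\mathcal F$ is the only maximal efficient face.

Take any $P\in\mathcal P_i$. Give its links cost $1/(2\mathsf A)$ and all other links cost $1$. Then $P$ is the unique shortest route in $\mathcal P_i$. So some route flow that uses $P$ induces a point of an efficient face, and hence of $\mathcal F$. It follows that $P$ is shortest for $\bar w$. This holds for every route, so $\mathcal F=\mathcal X$.

*Step 3: $\mathcal X$ is a rescaled series-parallel flow polytope.* On $\operatorname{span}\mathcal X$, let $\ell_a(x)=x_a$, and let $\ell_0$ be the multiple of $\bar w^\top x$ that equals one on $\mathcal X$. The vertices of any bounded region in (F2) are basic points. By Step 1, the relative interior of $\mathcal X$ is the only bounded region.

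By (F2) and (F3), the matroid of these forms is the dual of the cycle matroid of a graph as in (F3). It is therefore also represented by the coordinate forms on the circulations of that graph. Deleting edge $0$ leaves a series-parallel network $\Gamma$.

By (F4), $\operatorname{aff}\mathcal X$ is the image of the signed unit flows of $\Gamma$ under an invertible diagonal matrix $\Theta$. The positive unit flows form a bounded region, so $\Theta$ maps them onto the relative interior of $\mathcal X$. Hence $\Theta$ is positive. The vertices of $\mathcal X$ are the vectors $\Theta\mathbf 1_Q$, where $Q$ runs over the routes of $\Gamma$.

*Step 4: the populations.* Write $\Gamma$ as a series of blocks, each a link or a parallel composition. The polytope $\mathcal X$ is the Minkowski sum of the polytopes $\omega_i\xi_i\operatorname{conv}\{\mathbf 1_P:P\in\mathcal P_i\}$. So each vertex has a unique decomposition

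$$\Theta\mathbf 1_Q=\sum_i\omega_i\xi_i\mathbf 1_{Q_i},\qquad Q_i\in\mathcal P_i,\quad Q_i\subseteq Q,$$

and every route in $\mathcal P_i$ occurs as some $Q_i$.

Let $Q$ and $Q'$ agree outside one block and use opposite sides of that block. They span an edge of $\mathcal X$, so $\mathbf 1_{Q_i}-\mathbf 1_{Q_i'}$ is a multiple of $\Theta(\mathbf 1_Q-\mathbf 1_{Q'})$. Thus $Q_i$ and $Q_i'$ agree outside the block. Inside it, they are either both empty or coincide with $Q$ and $Q'$ respectively.

Such exchanges connect all routes of $\Gamma$. So $Q_i$ is the restriction of $Q$ to a set of blocks that depends only on $i$. The game is SP. ∎

## Appendix E. Proof of Lemma 6.

### E.1. The instance.

Take $\mathcal F$ and $\Omega$ from Lemma 5. Let $\bar w>0$ expose $\mathcal F$, and let $\hat u\notin\mathcal F$ be the minimizer. Let $\mathcal T$ be the direction space of $\operatorname{aff}\mathcal F$.

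The point $\hat u$ violates the inequality of some facet $\mathcal F'$ of $\mathcal F$. Since $0\notin\operatorname{aff}\mathcal F$, we can write this inequality as $n^\top x\ge0$, with equality on $\mathcal F'$ and with $n^\top\hat u<0$.

Call a route *short* if it is shortest for $\bar w$ in its population. For a short route $P$, let $m_P\ge0$ be $(\Delta n)_P$ minus its minimum over the short routes of the same population. Call $P$ a *core* route if $m_P=0$ and a *marginal* route if $m_P>0$. Flows on short routes generate $\mathcal F$, and flows on core routes generate $\mathcal F'$. If $r$ is supported on short routes and has population sums $\omega_i$, then

$$\Delta^\top r\in\operatorname{aff}\mathcal F,\qquad n^\top\Delta^\top r=\sum_Pm_Pr_P .\tag{15}$$

Let $h^\circ$ spread each population uniformly over its core routes. Then $\bar x=\Delta^\top h^\circ$ lies in the relative interior of $\mathcal F'$.

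Define $B_a$ by $pB_a\bar x_a^{p-1}=\Omega_{aa}$ if $\bar x_a>0$, and by $B_a=\Omega_{aa}$ otherwise. Put $A_a=\bar w_a-B_a\bar x_a^p$. After scaling $\Omega$ down, all $A_a$ are positive. The latencies (3) are strictly increasing, so $\bar x$ is the unique equilibrium link flow at $(\eta,y)=(0,0)$. Consequently $x\to\bar x$ as $(\eta,y)\to(0,0)$.

Let $\bar\Lambda$ be the matrix of slopes at $(\bar x,0)$. It satisfies $\bar\Lambda\preceq\Omega$, with equal entries wherever $\bar x_a>0$. If $\bar x_a=0$, then $x_a$ vanishes on $\mathcal F'$, so on $\operatorname{aff}\mathcal F$ it is a nonnegative multiple of $n^\top x$. A vector of $\mathcal T$ supported on such links therefore has entries of one sign. It is also orthogonal to $\bar w$, so it is zero. Thus $\bar\Lambda$ is positive definite on $\mathcal T$.

Let $\zeta_0$ minimize $u^\top\bar\Lambda u$ over $\operatorname{aff}\mathcal F$. We claim that $n^\top\zeta_0<0$. Otherwise some $u\ne\hat u$ on the segment $[\hat u,\zeta_0]$ has $n^\top u=0$, and

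$$u^\top\Omega u=u^\top\bar\Lambda u\le\hat u^\top\bar\Lambda\hat u\le\hat u^\top\Omega\hat u .$$

This contradicts the uniqueness of $\hat u$. Rescale $n$ so that $n^\top\zeta_0=-1$.

Let $k_0\in\mathcal T$ satisfy $\bar\Lambda k_0-n\perp\mathcal T$, and put $\bar\nu=1/(n^\top k_0)>0$. Since $\bar\Lambda\zeta_0\perp\mathcal T$, we have $\bar x^\top\bar\Lambda k_0=n^\top(\bar x-\zeta_0)=1$. Define

$$G(y)=\big(\bar x^\top\bar\Lambda\zeta_0+\bar\nu/2\big)\,y,\qquad\gamma=\bar\nu/4 .$$

If $\zeta\in\operatorname{aff}\mathcal F$ and $\bar\Lambda\zeta-\nu n\perp\mathcal T$, then $\zeta=\zeta_0+\nu k_0$. In that case

$$n^\top\zeta=\nu/\bar\nu-1,\qquad G'-\bar x^\top\bar\Lambda\zeta=\bar\nu/2-\nu .\tag{16}$$

### E.2. Proof of part (a).

The Wardrop flow $x(y)$ is Lipschitz, because by Lemmas 1 and 2 it is a pointwise limit of uniformly Lipschitz functions. Let $y\to0$ from one side along a sequence on which $(x(y)-\bar x)/y$ converges to some $k$. Put $\zeta=\bar x-k$. Then $(w(y)-\bar w)/y\to-\bar\Lambda\zeta$.

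For small $y$ only short routes are used, so $x(y)\in\mathcal F$ and $k\in\mathcal T$. Near $\bar x$, the face $\mathcal F$ is the half-space $n^\top x\ge0$ of its affine hull. Optimality gives multipliers $\mu(y)\ge0$ with

$$w(y)-\mu(y)n\perp\mathcal T,\qquad\mu(y)\,n^\top x(y)=0 .$$

Hence (16) applies with $\nu=-\lim\mu(y)/y$. Moreover, $n^\top\zeta=-\lim n^\top x(y)/y$, so $\nu\,n^\top\zeta=0$. This means $\nu\in\{0,\bar\nu\}$.

For $y>0$ we have $\nu\le0$, so $\nu=0$. For $y<0$ we have $n^\top\zeta\ge0$, so $\nu=\bar\nu$. Finally, since $k^\top\bar w=0$,

$$\frac{F_0(y)-F_0(0)}y\to G'-\bar x^\top\bar\Lambda\zeta=\bar\nu/2-\nu .$$

The limit is $2\gamma$ from the right and $-2\gamma$ from the left, whatever the sequence. ∎

### E.3. Proof of part (b).

Suppose the claim fails for every choice of $\mathsf c_1$ and $\bar y$. Then there is a sequence $(\eta,y)\to(0,0)$ along which $|F_\eta'|\le\gamma$ and $\limsup\eta F_\eta''\le0$. Pass to a subsequence with $h\to\bar h$ and $\phi\to\bar\phi$, and put $\zeta=\Delta^\top\bar\phi$.

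For the latencies (3) we have $\sigma=-x/(1+y)$, so $h'=(h-\phi)/(1+y)$. Lemma 2 gives

$$\phi=h\circ\big(1-(1+y)v\big),\qquad\eta v=\frac{\Pi\Delta\Lambda z}{1+y},\qquad W_\eta'=-\frac{x^\top\Lambda z}{1+y}.\tag{17}$$

*Routes that are not short.* Since $w\to\bar w$, the flow $h_P$ is exponentially small in $1/\eta$. Also $v_P=\mathcal O(1/\eta)$. So $\bar\phi_P=0$, and (15) applies to $\bar\phi$.

*Core routes.* The flows $h^\circ$ and $\bar h$ have the same link flows and population sums. By (2), $(\ln h)^\top h^\circ=(\ln h)^\top\bar h$, and the right side tends to the finite number $\psi(\bar h)$. So $h_P$ stays bounded away from zero on core routes. By (17), $v_P$ is bounded there, and $\eta v_P\to0$.

It follows that $\Delta\bar\Lambda\zeta$ is constant on the core routes of each population. In other words, $\bar\Lambda\zeta$ is orthogonal to the direction space $\mathcal T\cap n^\perp$ of $\mathcal F'$. So $\bar\Lambda\zeta-\nu n\perp\mathcal T$ for some $\nu$.

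By (16), (17) and Lemma 2(b), $F_\eta'\to\bar\nu/2-\nu$. Since $|F_\eta'|\le\bar\nu/4$,

$$\nu\ge\bar\nu/4,\qquad\sum_Pm_P\bar\phi_P=n^\top\zeta\le-1/4 .\tag{18}$$

*Marginal routes.* Comparing $P$ with a core route of the same population in (17) gives $\eta v_P\to\nu m_P>0$. So $v_P\to+\infty$, and the first formula in (17) gives $\bar\phi_P\le0$.

Let $m_{\min}$ be the least positive $m_P$. By (6), Lemma 2(b) and (18),

$$\eta F_\eta''\ \to\ \nu^2\sum_{P\text{ marginal}}(-\bar\phi_P)\,m_P^2\ \ge\ \frac{\bar\nu^2m_{\min}}{64}\ >\ 0 .$$

This contradicts the choice of the sequence. ∎
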